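# The Price of Speed in a River Valley: The Asymptotic Minimax Hill Loss of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In the river valley model of pretraining, SGD pays for progress along the river with an excess "hill" loss proportional to its speed. We determine how far any optimizer that uses stochastic gradients can lower this price. We assume isotropic Gaussian noise, average the hill loss of the optimizer's path over the length of the river, and take a limit of high dimension, long runs and slowly spinning rivers. For speed $V$, spinning rate $K$, minimal hill curvature $\gamma$ and total noise variance $d\sigma^2$, the minimax hill loss is

$$(C_*+o(1))\,\gamma^{-3/5}K^{2/5}(d\sigma^2V)^{4/5},\qquad C_*=\tfrac52\left(\tfrac4{5\pi}\right)^{4/5}\approx0.837 .$$

The lower bound allows the optimizer to vary its pace adaptively. An explicit momentum method attains it at constant pace, without preconditioning, on valleys with unknown anisotropic walls. A version with one momentum buffer is within 1.6% of the optimum. When $V\to0$, SGD with any predetermined learning rates of at most $1/(2\gamma)$ is worse by an unbounded factor.

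## 1 Introduction

The Warmup-Stable-Decay schedule (Hu et al., 2024) spends most of a run at a high learning rate and an elevated loss. Wen et al. (2024) explain this with a *river valley landscape*, in which one flat direction, the river, runs between steep hillsides. The loss splits into a river component and a hill component. For a straight river, they prove that SGD with learning rate $\eta$ advances at a speed proportional to $\eta$ and carries a hill loss of order $d\sigma^2\eta$.

This is a statement about one algorithm. On a river known to be straight, an optimizer that knows the initial direction can ignore the gradients and travel with no hill loss. A river that bends must be located again and again from noisy gradients. We therefore ask:

*How much hill loss must an optimizer pay to travel down a bending river at a given speed?*

We answer the question, including the leading constant, for isotropic Gaussian noise in the limit of Assumption 2. Write $H_*=C_*\gamma^{-3/5}K^{2/5}(d\sigma^2V)^{4/5}$.

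1. **Scheduling does not lower the price.** At small speeds, every predetermined schedule bounded by $1/(2\gamma)$ pays at least the price of a constant learning rate, to leading order. This exceeds $H_*$ by an unbounded factor (Theorem 3.2).
2. **Every optimizer pays $H_*$.** No adaptive or randomized method does better on all river valleys (Theorem 3.3).
3. **Momentum attains $H_*$.** One memory kernel, tuned to the flattest hill direction, attains the bound for every admissible hill spectrum (Theorem 4.1).

## 2 Related Work

**River Valley Landscapes.** The linear law is Theorem 3.4 of Wen et al. (2024). Liu et al. (2025) interpret it as equipartition and study entropic forces in a toy valley. Lu et al. (2026) raise the admissible learning rate of deterministic gradient descent to about $2/\gamma_{\max}$, and show that heavy-ball momentum multiplies it by about $(1+\beta)/(1-\beta)$. Song et al. (2025) study how schedule-free training follows the river. These works analyze particular optimizers. We know of no earlier lower bound on the hill loss that covers all of them.

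**Momentum under Noise.** Heavy-ball momentum gives little benefit at small learning rates (Wang et al., 2024). Combining a fast gradient term with a slow momentum term is the idea behind AdEMAMix (Pagliardini et al., 2024). Morwani et al. (2025) relate it to accelerated SGD, and Graldi et al. (2026) to the growth of parameter norms. Our method borrows this two-timescale design.

**Tracking and Minimax Filtering.** The exponent $4/5$ is classical for estimating a function with bounded second derivative, including online (Khasminskii and Liptser, 2002). Cutler et al. (2021) study SGD with a drifting minimizer.

Our closest technical predecessor is the game-theoretic filtering theory of Yovits and Jackson (1955), for a scalar stationary signal in noise. The logarithmic error formula, the least favorable spectrum and the scalar filter used below belong to that theory. Using a nearly admissible Gaussian prior follows Pinsker (1980), and our information bound is a van Trees argument (Gill and Levit, 1995).

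A river valley adds three difficulties. The optimizer chooses where to observe and how fast to move. The observations pass through an unknown Hessian. There is also no fixed time axis, since the river direction must itself be learned. We show that none of these changes the minimax value.

## 3 Lower Bounds in River Valley Loss Landscapes

**Intuition and Outline.** Over a length $\ell$, a river with spinning rate $K$ can move sideways by about $\delta=K\ell^2$. At speed $V$, the optimizer collects $\ell/V$ gradients on this stretch. They locate the valley floor with squared error about $d\sigma^2V/(\gamma^2\ell)$. Equating this with $\delta^2$ determines $\ell$, and the hill loss is of order $\gamma\delta^2$. We first define the problem, then treat schedules, and then arbitrary optimizers.

### 3.1 Setting and Assumptions

Fix constants $0<\gamma_{\rm flat}<\gamma<\gamma_{\max}$ and $\Delta,\rho,r>0$.

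**Assumption 1 (River Valley).** The loss $L$ is $C^3$ on $\mathbb R^d$. There are an open set $U$, a $C^1$ unit vector field $v$ on $U$, and a unit-speed $C^1$ curve $c:\mathbb R\to U$ with the following properties, where $v_s=v(c(s))$.

1. *Tube.* The map $(s,e)\mapsto c(s)+e$ is a homeomorphism from $\{(s,e):e\perp v_s,\ |e|<r\}$ onto $U$.
2. *River.* $\nabla L(c(s))=-\mu(s)v_s$ with $\mu(s)\in[\Delta/2,\Delta]$, and $\langle c'(s),v_s\rangle>0$.
3. *Eigengap.* On $U$, $v$ is an eigenvector of $\nabla^2L$ with eigenvalue $\lambda_d\in[-\gamma_{\rm flat},\gamma_{\rm flat}]$. The other eigenvalues lie in $[\gamma,\gamma_{\max}]$.
4. *Slow spinning.* On $U$, $\|\nabla v\|_{\rm op}\le K$ and $\|\nabla^3L\|_{\rm op}\le\rho$.

We choose coordinates so that $c(0)=0$ and $v_0$ is the first basis vector. Call this class $\mathcal V_K$. A point $w=c(s)+e\in U$ has *level* $s(w)=s$ and *hill loss* $h(w)=L(w)-L(c(s))$.

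In the notation of Wen et al., $K=\kappa\gamma/(2\Delta)$. We make the tube explicit, allow an infinitely long river, and bound the gradient only on the river. The last change is necessary. Their Assumption 2 bounds $|\nabla L|$ by $\Delta$ on a ball of radius greater than $10\Delta/\gamma$, on which $\operatorname{tr}\nabla^2L\ge(d-1)\gamma$. For $d\ge2$, the divergence theorem limits the radius of such a ball to $2\Delta/\gamma$.

**Optimizers.** An optimizer starts at $w_0=0$. For $k<N$ it observes

$$g_k=\nabla L(w_k)+\xi_k,\qquad \xi_k\sim\mathcal N(0,\sigma^2I_d)\ \text{independent}.$$

It chooses $w_{k+1}$ as any measurable function of its observations and an independent random seed. It may know every constant of the class. Unlike Wen et al., we also put noise in the river direction.

**Definition 3.1 (Hill Loss at Speed $V$).** Join $w_0,\dots,w_N$ by line segments, and stop this path if it leaves $U$. Let $\bar h(s)$ be the hill loss at its first point of level $s$. If there is no such point, set $\bar h(s)=\gamma_{\max}r^2$, which exceeds every hill loss in $U$. For an optimizer $\mathcal A$, define

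$$\mathcal H(\mathcal A,L)=\mathbb E\,\frac1{NV}\int_0^{NV}\bar h(s)\,ds .$$

The task is to cover length $NV$ in $N$ steps. The optimizer may pause, backtrack or jump, and each level is charged once. If it finishes with $h\le H$ along its whole path, then $\mathcal H\le H$.

The natural scales are

$$\nu=\frac{5\pi}4,\qquad \ell=\Big(\frac{d\sigma^2V}{\nu\gamma^2K^2}\Big)^{1/5},\qquad \delta=K\ell^2,\qquad b=\frac V\ell,\qquad n=Nb .$$

In these terms,

$$H_*=\frac52\gamma\delta^2=\frac2\pi\cdot\frac{d\sigma^2V}{\gamma\ell}.\tag{1}$$

**Assumption 2 (Asymptotic Regime).** Limits are taken along any sequence of $(d,N,V,K)$ with $d\sigma^2$ a fixed positive constant and

$$V\le1,\qquad V/K^2\to\infty,\qquad NV/\ell\to\infty,\qquad \log N=o(d).$$

The second condition says that the fluctuations of SGD at speed $V$ dominate the deterministic tracking error $\kappa\Delta/\gamma$ of Wen et al. The third says that the run covers many stretches of length $\ell$. The river's total turning angle may be arbitrarily large.

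### 3.2 Learning Rate Schedules

**Theorem 3.2.** *Suppose Assumption 2 holds and $V\to0$. Let $L(x,y)=-\mu x+\gamma|y|^2/2$ with $\mu\in[\Delta/2,\Delta]$, so that $L\in\mathcal V_K$. SGD with any predetermined learning rates $\eta_k\in[0,1/(2\gamma)]$ satisfies*

$$\mathcal H(\mathrm{SGD},L)\ge(1-o(1))\frac{d\sigma^2V}{4\mu}=(1-o(1))\frac{\pi\gamma\ell}{8\mu}\,H_*,$$

*and $\ell\to\infty$.*

Appendix A.2 gives the proof. For comparison, the constant rate $\eta=V/\mu$ has stationary hill loss $(d-1)\eta\sigma^2/(4-2\eta\gamma)$, which agrees to leading order. (Wen et al. state the coefficient as $1/2$; direct computation gives $1/4$.)

### 3.3 Arbitrary Optimizers

**Theorem 3.3.** *Under Assumption 2,*

$$\inf_{\mathcal A}\ \sup_{L\in\mathcal V_K}\mathcal H(\mathcal A,L)\ge(1-o(1))H_* .$$

Appendix A.4 gives the proof. The hard losses are analytic on $U$.

*Proof Sketch.* We draw a random river that bends at scale $\ell$. In high dimension its curvature concentrates, so a mean-square bound on curvature becomes a pointwise bound. On first reaching a level, the optimizer must predict the river's position from gradients taken upstream. An optimizer may concentrate its queries near some levels. However, the information that one query supplies, integrated over all downstream levels, has a bound independent of where the query is made. Averaging over levels therefore removes the dependence on pace.

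## 4 Steered Momentum: Attaining the Lower Bound

### 4.1 Method

The method keeps a unit heading $u_k$, starting from $u_0=v_0$. It moves along this heading at speed $V_+=(1+\ell^{-1/2})V$ and uses gradients to correct both position and heading.

Let $\Gamma$ be a smooth kernel with $\Gamma(0)=4/\pi$. Divide the run into epochs of $\lceil B/b\rceil$ steps, and set

$$
\begin{aligned}
w_{k+1}&=w_k+V_+u_k-\frac b\gamma\Big[\frac4\pi g_k+b\sum_{j}\big(\Gamma'((k-j)b)-1\big)g_j\Big],\\
u_{k+1}&=\frac{u_k-\frac b{\gamma\ell}g_k}{\big|u_k-\frac b{\gamma\ell}g_k\big|}.
\end{aligned}\tag{2}
$$

The sum runs over the earlier steps of the current epoch. We consider two kernels:

$$\Gamma_0(t)=\frac4\pi+t,\qquad \Gamma_*=\sum_{j\ge1}\frac{S^{*j}}{j!},\quad\text{where}\quad S(t)=\frac4\pi\int_0^1\log(1/\omega)\cos(\omega t)\,d\omega .$$

Here $S^{*j}$ is a convolution power on $[0,\infty)$. For $\Gamma_0$ the sum in (2) vanishes and epochs play no role. The method is then SGD plus one normalized momentum buffer.

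### 4.2 Guarantee

**Theorem 4.1.** *Under Assumption 2, the following bounds hold uniformly over $L\in\mathcal V_K$.*

1. *For every $\varepsilon>0$ there is a $B$, depending only on $\varepsilon$ and $\gamma_{\max}/\gamma$, such that (2) with $\Gamma_*$ has $\mathcal H\le(1+\varepsilon+o(1))H_*$.*
2. *Method (2) with $\Gamma_0$ has $\mathcal H\le(1.016+o(1))H_*$.*

**Corollary 4.2.** *Under Assumption 2, $\inf_{\mathcal A}\sup_{L\in\mathcal V_K}\mathcal H(\mathcal A,L)=(1+o(1))H_*$.*

Appendix A.5 proves the theorem, and the corollary follows by combining it with Theorem 3.3. The key step is Lemma A.5. A hill direction with curvature $\lambda\gamma$ multiplies the feedback gain by $\lambda$ and is also penalized $\lambda$ times as much. We show that for every $\lambda\ge1$ the feedback remains stable, and neither the worst-case cost of bending nor the cost of noise exceeds its value at $\lambda=1$.

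The gain over SGD has a simple source. The learning rate applied to the current gradient is $4V/(\pi\gamma\ell)$, far below the rate $V/\mu$ that SGD needs for the same speed.

### 4.3 Future Extensions

Our results concern the path through the query points. They do not bound the loss of a separately averaged checkpoint, or the loss after a final decay. Method (2) is tuned using $K$, $\gamma$ and $d\sigma^2$, and we have not tested it on language models. Adaptation to these parameters, anisotropic noise and higher-dimensional rivers are not treated here.

## 5 Conclusion

In the noise model and limit studied here, almost all of SGD's hill loss can be removed without slowing progress along the river. The remainder is the statistical cost of locating a bending river. It equals $H_*$ to leading order, and a momentum method at constant pace attains it.

## Appendix A: Omitted Proofs

### A.1 Notation

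Let $m=d-1$ and $Q=\gamma_{\max}/\gamma$. The terms $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform over losses, optimizers and steps. They may depend on the fixed constants, on $\varepsilon$ and on $B$. Assumption 2 gives

$$b\,d\sigma^2=\nu\gamma^2\delta^2,\qquad \ell,n\to\infty,\qquad b\asymp\delta^2\to0,\qquad K=\delta/\ell^2,\qquad 1/N=o(\delta^2).\tag{3}$$

### A.2 The Straight River: Proof of Theorem 3.2

Put $a_k=\gamma\eta_k\le1/2$, $A=m\sigma^2/\gamma^2$ and $p_k=\mathbb E|y_k|^2$. Then $p_{k+1}=(1-a_k)^2p_k+a_k^2A$, so $p_k\le A/3$ by induction. The expected average of $|y|^2$ over the $k$-th segment is

$$\bar p_k=(1-a_k+a_k^2/3)p_k+a_k^2A/3\ge(1-a_k)p_k .$$

Consequently,

$$\bar p_k\ge p_k/2,\qquad 2a_k\bar p_k\ge a_k^2(A-p_k)+p_k-p_{k+1}.\tag{4}$$

Since $\log N=o(d)$, Gaussian and chi-square concentration give an event of probability $1-o(1)$ with two properties. Every step advances $x$ by $(1+o(1))\mu\eta_k$, and every segment average of $|y|^2$ is $(1+o(1))\bar p_k$. Work on this event, fix a small $\varepsilon>0$, and let $T=\gamma NV/\mu\to\infty$.

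If the stopped path misses level $(1-\varepsilon)NV$, the average charge is at least $\varepsilon\gamma_{\max}r^2$. This suffices because $V\to0$.

Otherwise, let $k_1$ be the first index with $\sum_{k<k_1}a_k\ge(1-2\varepsilon)T$. The average charge is at least

$$(1-o(1))\frac{\gamma W}{2T},\qquad W=\sum_{k<k_1}a_k\bar p_k .$$

It remains to show that $W\ge(1-O(\varepsilon))AT^2/(2N)$. We may assume $W\le AT^2/N=o(T)$.

The indices $k<k_1$ with $\sum_{j<k}a_j\ge(1-3\varepsilon)T$ have total weight $\sum a_k\ge\varepsilon T-1/2$. By (4), one of them, $k_0$, has $p_{k_0}\le2W/(\varepsilon T-1/2)=o(W)$. Also, the indices $k<k_1$ with $p_k>\varepsilon A$ have total weight at most $2W/(\varepsilon A)=o(T)$.

Sum (4) over $k<k_0$, and apply Cauchy–Schwarz to the indices with $p_k\le\varepsilon A$. This gives

$$(2+o(1))W\ge(1-\varepsilon)A\,\frac{(1-3\varepsilon-o(1))^2T^2}{N}.$$

Letting $\varepsilon\to0$ finishes the proof. ∎

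### A.3 Landscape Analysis

**Lemma A.1.** *For $L\in\mathcal V_K$ and sufficiently small $K$:*

1. *$c'(s)=v_s+O(K)$ and $|v_s-v_{s'}|\le K|s-s'|$.*
2. *$\nabla s(w)=(1+O(K))v_{s(w)}$ on $U$.*
3. *For $w=c(s)+e\in U$, we have $h(w)\ge(\gamma/2-O(K^2))|e|^2$ and $h(w)=\frac12e^\top\nabla^2L(c(s))e+O(|e|^3)$.*
4. *If $P$ projects onto $v_{s_0}^\perp$ and $|s-s_0|=O(\ell)$, then $\|P(\nabla^2L(c(s))-\nabla^2L(c(s_0)))P\|_{\rm op}=O(\delta)$.*

*Proof.* (1) Differentiate $\nabla L(c(s))=-\mu(s)v_s$ and project onto $v_s^\perp$. The normal component of $c'$ has norm at most $\Delta K/\gamma$. The Lipschitz bound follows from slow spinning.

(2) Apply the implicit function theorem to $\langle w-c(s),v_s\rangle=0$. Its derivative in $s$ is $-1+O(K)$.

(3) We have $\nabla L(c(s))\perp e$, and $|v-v_s|\le Kr$ between $c(s)$ and $w$. Both claims follow from Taylor's formula.

(4) Differentiating $\nabla^2L\,v=\lambda_dv$ gives, for unit vectors $a,a'$ with $a'\perp v$,

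$$\nabla^3L[v,a,a']=\langle a',(\lambda_d-\nabla^2L)\nabla v\,a\rangle=O(K).$$

A unit vector orthogonal to $v_{s_0}$ is within $O(K\ell)$ of $v_s^\perp$. By part 1 and the bound on $\nabla^3L$, the derivative of $P\nabla^2L(c(s))P$ in $s$ is $O(K\ell)$. Integration gives $O(K\ell^2)=O(\delta)$. ∎

### A.4 Proof of Theorem 3.3

In this section, hats denote Fourier transforms, $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$, and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. Our choice of $\nu$ gives

$$\frac\nu{2\pi}\int_{-1}^1(1-\omega^4)\,d\omega=1,\qquad \frac\nu{2\pi}\int_{-1}^1\log(\omega^{-4})\,d\omega=5 .$$

Fix $\varepsilon\in(0,1/6)$. Choose a real, even, smooth $\hat f$, compactly supported in $(-1,1)$, with $\hat f^2\le(1-3\varepsilon)^2\nu(\omega^{-4}-1)$ there and

$$J:=\frac\nu{2\pi}\int\log(1+\hat f^2/\nu)\,d\omega\ge5(1-6\varepsilon).$$

This is possible by concavity of the logarithm and monotone convergence. Plancherel's theorem gives $\|f''\|\le1-3\varepsilon$ and $\|f^{(i)}\|\le\|f\|$ for all $i$.

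The next lemma is a dual form of the Yovits–Jackson formula.

**Lemma A.2.** *There is a real Schwartz function $a$, with $\hat a$ supported in $(-1,1)$, such that $\psi=a*f$ satisfies*

$$\psi(0)=J=\|a\|^2+\frac1\nu\int_{-\infty}^0\psi^2 .$$

*Proof.* Let $g$ be the inverse transform of $\log(1+\hat f^2/\nu)$. It is an even Schwartz function with $g(0)=J/\nu$. Let $A$ be the transform of $g\mathbf 1_{t>0}$. Then $A$ is smooth and $e^{A+\bar A}=1+\hat f^2/\nu$. Set $\hat a=\hat fe^{-\bar A}$, so that

$$\hat\psi=\nu(e^A-1)+\nu(1-e^{-\bar A}).$$

Expand the exponentials in convolution powers, which converge in $L^1\cap L^\infty$. The first summand is the transform of a function supported on $t\ge0$, with right limit $\nu g(0)$ at zero. The second is the transform of a function supported on $t\le0$. Since $\psi$ is continuous, $\psi(0)=J$. By Plancherel's theorem,

$$\frac1\nu\int_{-\infty}^0\psi^2=\frac1{2\pi}\int\hat\psi\,(1-e^{-A}),\qquad \|a\|^2=\frac1{2\pi}\int\hat\psi\,e^{-A}.$$

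These add up to $\psi(0)$. ∎

Products of these functions have spectrum in $(-2,2)$. Poisson summation therefore gives

$$\sum_{j\in\mathbb Z}f^{(i)}(t-j)^2=\|f^{(i)}\|^2,\quad \sum_{j\in\mathbb Z}a(j-t)^2=\|a\|^2,\quad \sum_{j\in\mathbb Z}a(j-t)f(t'-j)=\psi(t'-t).\tag{5}$$

**The prior.** For vectors $\theta_j\in\mathbb R^m$, indexed by the integers $j\in[-n,2n]$, define

$$\chi(t)=1-e^{-t^2/n},\qquad Z(t)=\frac{\chi(t)}{\sqrt m}\sum_j\theta_jf(t-j),\qquad \varphi(x)=\delta Z(x/\ell).$$

Put $C_0=2\|f\|$ and

$$\|\theta\|_*=\max\Big\{\sup_t|Z''(t)|,\ C_0^{-1}\max_{i\in\{0,1,3\}}\sup_t|Z^{(i)}(t)|\Big\}.$$

By (5) and Cauchy–Schwarz, this seminorm is $O(m^{-1/2})$-Lipschitz in $\theta$.

Under the standard Gaussian law, $\|\theta\|_*\le1-2\varepsilon$ with probability $1-o(1)$. To see this, note that the derivatives of $\chi$ are $o(1)$. Hence $Z^{(i)}(t)$ is an isotropic Gaussian vector with mean square at most $\|f^{(i)}\|^2+o(1)$. Since $\log n=o(d)$, chi-square concentration applies simultaneously on a $1/n$-grid of $[-2n,3n]$. With probability $1-o(1)$, all $|\theta_j|\le2\sqrt m$. In that case $Z,\dots,Z'''$ are $O(1)$-Lipschitz, and they are $o(1)$ outside this interval.

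Let $\Xi(\theta)$ be $(1-\varepsilon-\|\theta\|_*)/\varepsilon$ clipped to $[0,1]$. Our prior has density proportional to $\Xi(\theta)^2e^{-|\theta|^2/2}$. On its support,

$$|\varphi''|\le(1-\varepsilon)K,\qquad |\varphi^{(i)}|\le C_0\delta\ell^{-i}\ \ (i=0,1,3),\qquad \varphi(0)=\varphi'(0)=0 .$$

**The losses.** Choose a smooth, radial, 1-Lipschitz map $F:\mathbb R^m\to\mathbb R^m$ with $|F|\le3r$ and $F(y)=y$ for $|y|\le2r$. With $\mu=3\Delta/4$, set

$$L_\theta(x,y)=-\mu x+\frac\gamma2|y|^2-\gamma\langle\varphi(x),F(y)\rangle .$$

**Lemma A.3.** *Eventually $L_\theta\in\mathcal V_K$ for every $\theta$ in the support of the prior. Its river is a graph $(z,\varpi(z))$ with $\varpi=\varphi+o(\delta)$ and $\varpi'=o(1)$. If $(x,y)\in U$ has the same level as $(z,\varpi(z))$, then*

$$|x-z|\le O(\delta/\ell)\,|y-\varpi(z)|.\tag{6}$$

*Proof.* For $|y|<2r$,

$$\nabla^2L_\theta=\gamma\begin{pmatrix}-\langle\varphi'',y\rangle&-\varphi'^\top\\-\varphi'&I\end{pmatrix},\qquad \|\nabla^3L_\theta\|_{\rm op}=O(K).$$

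The Hessian is within $o(1)$ of $\operatorname{diag}(0,\gamma I)$. By interlacing, its top $m$ eigenvalues are at least $\gamma$. This proves the eigengap condition.

The bottom eigenvector is the normalization of $(1,q)$, where $q=\gamma\varphi'/(\gamma-\lambda_d)=O(\delta/\ell)$. We have $\lambda_d=o(1)$ and $\nabla\lambda_d=\nabla^3L_\theta[v,v,\cdot]=O(K)$. Therefore

$$\|\nabla v\|_{\rm op}\le\|\nabla q\|_{\rm op}\le(1-\varepsilon+o(1))K\le K.$$

The gradient is parallel to $(1,q)$ exactly when

$$y=\varphi(x)-\big(\mu/\gamma+\langle\varphi'(x),y\rangle\big)q(x,y).$$

The right side is a contraction of the ball $|y|\le r$. Its fixed point $\varpi(x)$ is smooth, equals $\varphi(x)+O(\delta/\ell)$, and has derivative $o(1)$. The gradient there has norm $\mu+o(1)$. Moreover, $\varpi(0)=0$ and $q(0,0)=0$.

Finally, for $|y|<2r$, the function

$$z\mapsto x-z+\langle y-\varpi(z),q(z,\varpi(z))\rangle$$

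has derivative $-1+o(1)$. It has a unique zero, which depends continuously on $(x,y)$. This proves the tube condition and (6). ∎

**From hill loss to prediction.** Levels depend on the unknown $\theta$, so we now construct a predictor that depends only on the observations. Let $\mathcal C=\{(x,y):|y|\le4C_0\delta\}$.

For $t\in[0,n]$, follow the optimizer until it finishes or first proposes an iterate with $x>\ell t+1$. Do not query that iterate. On the polygonal path obtained so far, including its last segment, take the first point of $\mathcal C$ with $x=\ell t$. Let $\tilde y_t$ be its $y$-coordinate, projected onto the ball of radius $C_0\delta$. Set $\tilde y_t=0$ if there is no such point.

**Lemma A.4.** *For every $\theta$ in the support and every run,*

$$\frac1{NV}\int_0^{NV}\bar h(s)\,ds\ge\frac\gamma{2n}\int_0^n|\tilde y_t-\varphi(\ell t)|^2dt-o(\delta^2).$$

*Proof.* Write $z=\ell t$, and let $s$ be the level of $(z,\varpi(z))$. Then $ds/dz=1+o(1)$.

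Since $\mathcal C$ is convex, the path meets it in at most $N$ line segments, which we call pieces. Discard every $z$ within distance $b$ of the $x$-coordinate of an endpoint of a piece. Also discard every $z$ with $s>NV$. The discarded set has measure at most $4Nb+o(NV)=o(NV)$. The prediction error never exceeds $2C_0\delta$, so this costs $o(\delta^2)$.

Fix a remaining $z$. If level $s$ is not reached, or is first reached outside $\mathcal C$, then Lemma A.1(3) gives $\bar h(s)\ge\frac\gamma2(2C_0\delta)^2$. This suffices.

Otherwise, let $w^*=(x^*,y^*)\in\mathcal C$ be the first point of level $s$. By (3) and (6), $|x^*-z|=O(\delta^2/\ell)=o(b)$. Every earlier point lies in $U$ at a lower level. It therefore has $x\le z+o(1)$, and $x\le z+o(b)$ if it lies in $\mathcal C$.

By the choice of $z$, all earlier pieces lie in $\{x<z-b\}$, while the piece through $w^*$ runs from $x<z-b$ to $x>z+b$. The predictor sees this piece and selects its crossing of $x=z$. The slope of the piece is $O(\delta/b)$, so the selected $y$-coordinate is $y^*+o(\delta)$. Projection cannot increase the distance to $\varphi(z)$. Hence

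$$\bar h(s)\ge(\gamma/2-o(1))|y^*-\varpi(z)|^2\ge\frac\gamma2|\tilde y_t-\varphi(z)|^2-o(\delta^2).$$

Integrating over $z$ proves the lemma. ∎

**The information bound.** Condition on the optimizer's seed. Fix $t\in[0,n]$ and a coordinate $i\le m$. Let $\partial$ be the directional derivative that changes each $\theta_{j,i}$ at rate $a(j-t)$. Only coordinate $i$ of $\varphi$ changes, and

$$\partial\varphi_i(\ell t')=\frac\delta{\sqrt m}\chi(t')\psi_t(t'),\qquad \psi_t(t')=\sum_{j\in[-n,2n]}a(j-t)f(t'-j).$$

By (5) and the decay of $a$, $\psi_t(t')=\psi(t'-t)+O(1/n)$ uniformly in $t'$. The same holds for its derivative.

Let $\mathsf S$ be $\partial$ of the log joint density of $\theta$ and the observations used by $\tilde y_t$. The predictor is bounded, and integration by parts in $\theta$ gives

$$\mathbb E\big[(\tilde y_{t,i}-\varphi_i(\ell t))\,\mathsf S\big]=\frac\delta{\sqrt m}\chi(t)\psi_t(t).$$

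Completing the square yields

$$\frac m{\delta^2}\,\mathbb E(\tilde y_{t,i}-\varphi_i(\ell t))^2\ge2\chi(t)\psi_t(t)-\mathbb E\mathsf S^2.\tag{7}$$

The score $\mathsf S$ is the prior score plus one martingale increment for each query. These terms are orthogonal.

Write $\mathbb E_0$ for standard Gaussian expectation. Since $\partial\Xi=O(m^{-1/2})$, the prior contributes

$$\frac{\mathbb E_0\big(2\partial\Xi-\Xi\sum_ja(j-t)\theta_{j,i}\big)^2}{\mathbb E_0\Xi^2}\le\|a\|^2+o(1).$$

A query $w_k=(x_k,y_k)$ is used only if $x_k/\ell\le t+1/\ell$. Its conditional contribution is $\sigma^{-2}|\partial\nabla L_\theta(w_k)|^2$. By (3) and the properties of $F$, this is at most

$$(1+o(1))\frac b\nu\Big[\psi_t(x_k/\ell)^2+\frac{9r^2}{\ell^2}(\chi\psi_t)'(x_k/\ell)^2\Big].$$

Integrate the bracket over those $t\in[0,n]$ with $x_k/\ell\le t+1/\ell$. For **every** value of $x_k$, the result is at most $\int_{-\infty}^0\psi^2+o(1)$.

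There are $N$ queries, and $Nb=n$. Averaging (7) over $i$ and $t$, and using Lemma A.2, we obtain

$$\frac1{n\delta^2}\int_0^n\mathbb E|\tilde y_t-\varphi(\ell t)|^2dt\ge2J-\|a\|^2-\frac1\nu\int_{-\infty}^0\psi^2-o(1)=J-o(1).$$

By Lemma A.4, the prior average of $\mathcal H(\mathcal A,L_\theta)$ is at least $\frac\gamma2\delta^2(J-o(1))\ge(1-6\varepsilon-o(1))H_*$. Letting $\varepsilon\to0$ proves Theorem 3.3. ∎

### A.5 Proof of Theorem 4.1

In this section, hats denote Laplace transforms. For $\lambda\in[1,Q]$, put $M_\lambda=1+\lambda\hat\Gamma$ and define kernels on $[0,\infty)$ by

$$\hat\beta_\lambda=\frac1{z^2M_\lambda},\qquad \hat\tau_\lambda=\frac{\hat\Gamma}{M_\lambda},\qquad \hat\alpha_\lambda=\frac{1-\lambda\hat\beta_\lambda}z .$$

Suppressing the subscript, these definitions give

$$
\begin{gathered}
\beta+\lambda\Gamma*\beta=t,\qquad \beta'+\lambda\Gamma*\beta'=1,\qquad \tau+\lambda\Gamma*\tau=\Gamma,\\
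\alpha=1-\lambda(1*\beta),\qquad \beta'=1-\lambda(1*\tau).
\end{gathered}\tag{8}
$$

The costs of bending and of noise will be measured by

$$\mathsf b=\sup_{\lambda,\omega}\lambda|\hat\beta_\lambda(i\omega)|^2,\qquad \mathsf v=\nu\sup_\lambda\lambda\int_0^\infty\tau_\lambda^2 .$$

**Lemma A.5.** *For either choice of $\Gamma$, each $g\in\{\beta_\lambda,\beta_\lambda',\tau_\lambda,\alpha_\lambda\}$ is smooth, with derivatives bounded on compact intervals uniformly in $\lambda$. The function $(1+t)g(t)$ has $L^2$ and $L^\infty$ norms bounded in terms of $Q$. Moreover:*

1. *For $\Gamma_*$, $\mathsf b\le1$ and $\mathsf v\le4$.*
2. *For $\Gamma_0$, $\mathsf b+\mathsf v<5.08$.*

*Proof.* First take $\Gamma_*$, and set

$$G(z)=1+\hat\Gamma_*(z)=\exp\Big(\frac4\pi\int_0^1\log(1/\omega)\frac z{z^2+\omega^2}\,d\omega\Big).$$

The exponent has nonnegative real part for $\operatorname{Re}z>0$. Thus

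$$|M_\lambda|\ge\lambda|G|-(\lambda-1)\ge|G|\ge1.\tag{9}$$

Let

$$\mathrm{Ti}(z)=\int_0^z\frac{\arctan x}{x}dx=\sum_{j\ge0}\frac{(-1)^jz^{2j+1}}{(2j+1)^2},$$

where the series holds for $|z|\le1$. Expand the integral defining $G$ for $|z|>1$, and use the identity $\mathrm{Ti}(1/z)=\mathrm{Ti}(z)-\frac\pi2\log z$, which is checked by differentiation. In the right half-plane this gives

$$G(z)=e^{\frac4\pi\mathrm{Ti}(1/z)}\quad(|z|\ge1),\qquad G(z)=z^{-2}e^{\frac4\pi\mathrm{Ti}(z)}\quad(|z|\le1).$$

*Regularity.* The function $z^2M_\lambda$ is analytic at zero, with value $\lambda$. By (9), the four transforms $\hat\beta,z\hat\beta,\hat\tau,\hat\alpha$ are bounded and analytic in the right half-plane. They are analytic at infinity and vanish there, which gives smoothness of the kernels.

On the imaginary axis they are absolutely continuous. Their derivatives are $O(\omega^{-2})$ at infinity and have only logarithmic singularities, at $\omega=\pm1$. These derivatives therefore lie in $L^1\cap L^2$, uniformly in $\lambda$. The weighted bounds follow from the Paley–Wiener and Plancherel theorems and Fourier inversion.

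*Bending.* For $0<y\le1$, put

$$\vartheta(y)=\frac4\pi\sum_{j\ge0}\frac{y^{2j+1}}{(2j+1)^2}\in[4y/\pi,\ \pi/2].$$

Then $G(i\omega)=-\omega^{-2}e^{i\vartheta(\omega)}$ for $0<\omega\le1$, and $G(i\omega)=e^{-i\vartheta(1/\omega)}$ for $\omega\ge1$. We use the identity

$$|M_\lambda|^2=\lambda|G|^2+(\lambda-1)(\lambda|G-1|^2-1).$$

For $\omega\le1$ we have $\operatorname{Re}G\le0$. Hence $|G-1|\ge1$ and $\omega^4|M_\lambda|^2\ge\lambda$.

For $\omega\ge1$ we have $|G|=1$ and

$$|G-1|=2\sin\frac{\vartheta(1/\omega)}2\ge\frac{8\sqrt2}{\pi^2\omega}\ge\frac1\omega .$$

Hence $\omega^4|M_\lambda|^2\ge1+\lambda(\lambda-1)\ge\lambda$. This proves $\mathsf b\le1$.

*Noise.* Fourier inversion for $\tau_\lambda(|t|)/2$ gives

$$\frac1{2\pi}\int\operatorname{Re}\hat\tau_\lambda(i\omega)\,d\omega=\frac{\tau_\lambda(0)}2=\frac2\pi.$$

Also, $\lambda|\hat\tau_\lambda|^2=\operatorname{Re}\hat\tau_\lambda+(1-\operatorname{Re}G)/|M_\lambda|^2$. Therefore

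$$\lambda\int_0^\infty\tau_\lambda^2=\frac2\pi+\frac1{2\pi}\int\frac{1-\operatorname{Re}G(i\omega)}{|M_\lambda(i\omega)|^2}\,d\omega .$$

The numerator is nonnegative, so by (9) the expression is largest at $\lambda=1$. There $|\hat\tau_1|^2=2\operatorname{Re}\hat\tau_1+|G|^{-2}-1$, and

$$\int_0^\infty\tau_1^2=\frac4\pi-\frac1{2\pi}\int_{-1}^1(1-\omega^4)\,d\omega=\frac{16}{5\pi}.$$

This proves $\mathsf v\le4$.

*The kernel $\Gamma_0$.* With $p=4/\pi$, we have $z^2M_\lambda=z^2+\lambda pz+\lambda$. All four transforms are stable, strictly proper rational functions, which gives regularity. Writing $\omega^2=\lambda x$,

$$\lambda|\hat\beta_\lambda(i\omega)|^2=\frac1{\lambda[(1-x)^2+\lambda p^2x]}\le\frac1{p^2-p^4/4}<1.0373 .$$

Direct integration gives $\lambda\int\tau_\lambda^2=p/2+1/(2\lambda p)$. Hence $\mathsf v=5/2+5\pi^2/32<4.0422$. ∎

**One epoch.** Fix $B$. Write $w_k=c(s_k)+e_k$, and call the state *$R$-regular* if

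$$w_k\in U,\qquad |e_k|\le R\delta,\qquad |u_k-v_{s_k}|\le R\delta/\ell .$$

Consider an epoch that starts in an $R$-regular state. Condition on its past, number its steps from zero, and put $t_k=kb$.

Let $P$ project onto $v_{s_0}^\perp$. Let $\Lambda$ be the restriction of $\nabla^2L(c(s_0))/\gamma$ to this space; its spectrum lies in $[1,Q]$. Define

$$E_k=\frac{Pe_k}\delta,\qquad Y_k=\frac\ell\delta P(u_k-v_{s_0+kV}),\qquad \zeta_k=\frac{P\xi_k}{\gamma\delta},\qquad D_k=\frac{P(v_{s_0+kV}-v_{s_0+(k+1)V})}{KV}.$$

The vectors $D_k$ are determined at the start of the epoch, and $|D_k|\le1$. For a kernel $g$ and a sequence $x$, write

$$(g\star x)_k=b\sum_{j<k}g(t_k-t_j)x_j .$$

Kernels with subscript $\Lambda$ act separately on its eigenspaces.

By (3) and Lemma A.5, $(\tau_\Lambda\star\zeta)_k$ and $(\beta'_\Lambda\star\zeta)_k$ are centered Gaussian vectors with covariance eventually at most $(C/d)I$, where $C$ depends only on $Q$. Call the epoch *good* if all these vectors have norm at most $2\sqrt C$ and all $|\xi_k|\le2\sigma\sqrt d$. Each individual bound fails with probability at most $e^{-d/2}$.

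**Linearization.** Suppose the epoch is good and all its states through step $k$ are $R'$-regular, for a constant $R'$ chosen below. The observed gradients are then $O(1)$, so

$$w_{k+1}-w_k=V_+u_k+O(b).$$

By Lemma A.1(1)–(2), along this segment the level increases at rate $V_++O(b)$ and $e$ changes by $O(b)=o(\delta)$. The segment therefore stays in $U$, and

$$V\le s_{k+1}-s_k=V_++O(b)=(1+o(1))V.\tag{10}$$

It follows that

$$Pv_{s_k}=O(\delta/\ell),\qquad v_{s_k}-v_{s_0+kV}=o(\delta/\ell),\qquad P(c(s_{k+1})-c(s_k))=V_+Pv_{s_k}+o(b\delta).$$

Taylor's formula gives $P\nabla L(w_k)=-\mu(s_k)Pv_{s_k}+P\nabla^2L(c(s_k))e_k+O(\delta^2)$. With Lemma A.1(4), this yields

$$f_k:=\frac{Pg_k}{\gamma\delta}=\Lambda E_k+\zeta_k+o(1).$$

The normalizing factor for $u_{k+1}$ is $1+O(b/\ell)$. It changes $Pu_{k+1}$ by $O(b\delta/\ell^2)$. Thus (2) becomes

$$
\begin{aligned}
E_{k+1}&=E_k+b\Big[Y_k-\tfrac4\pi f_k-((\Gamma'-1)\star f)_k\Big]+o(b),\\
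Y_{k+1}&=Y_k+b(D_k-f_k)+o(b).
\end{aligned}\tag{11}
$$

All sequences here are $O(1/\delta)$. An $O(b)$ Riemann-sum error in a kernel therefore changes its output by only $O(b/\delta)=o(1)$. Summing (11) gives

$$E_k=E_0+t_kY_0+(t\star D)_k-\big(\Gamma\star(\Lambda E+\zeta)\big)_k+o(1).$$

We claim that

$$
\begin{aligned}
E_k&=\beta'_\Lambda(t_k)E_0+\beta_\Lambda(t_k)Y_0+(\beta_\Lambda\star D)_k-(\tau_\Lambda\star\zeta)_k+o(1),\\
Y_k&=-\Lambda\beta_\Lambda(t_k)E_0+\alpha_\Lambda(t_k)Y_0+(\alpha_\Lambda\star D)_k-(\beta'_\Lambda\star\zeta)_k+o(1).
\end{aligned}\tag{12}
$$

By (8), the expression for $E_k$ satisfies the summed equation up to $o(1)$. The discrete Gronwall inequality on the fixed interval $[0,B+1]$ then proves the first line. Substituting it into the summed recursion for $Y$, and using (8) again, proves the second. Both formulas hold through index $k+1$.

**Closing the induction.** Apply Cauchy–Schwarz in each eigendirection, with weight $1+t$. Lemma A.5 and $|D_j|\le1$ show that $\beta_\Lambda\star D$ and $\alpha_\Lambda\star D$ are bounded in terms of $Q$ alone. Hence (12) gives, eventually,

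$$|E_k|+|Y_k|\le C_1+\frac{C_1R}{1+t_k},$$

where $C_1\ge1$ depends only on $Q$.

The unit vectors $u_k$ and $v_{s_k}$ are both $v_{s_0}+o(1)$. Thus $|e_k|/\delta=|E_k|+o(1)$ and $\ell|u_k-v_{s_k}|/\delta=|Y_k|+o(1)$.

Choose $R=4C_1$, $R'=2C_1(1+R)$ and $B\ge4C_1$. By induction, every state in a good epoch is $R'$-regular, and its last state is again $R$-regular.

The initial state of the run is $R$-regular. Extend the last epoch to full length for the analysis. The probability that some epoch is not good is $O(Ne^{-d/2})=o(\delta^2)$. Charges are bounded, so this event contributes $o(\delta^2)$ to $\mathcal H$.

**The hill loss.** If all epochs are good, (10) shows that the path covers every level in $[0,NV]$. By Lemma A.1(3)–(4), its hill loss on segment $k$ is

$$\frac{\gamma\delta^2}2\big(|E_k|_\Lambda^2+o(1)\big),\qquad |x|_\Lambda^2=x^\top\Lambda x .$$

Let $X_k$ be the sum of the first three terms for $E_k$ in (12). It is determined at the start of the epoch. Extend $D$ to a piecewise constant function on the epoch, and apply Plancherel's theorem in each eigendirection. The two initial-condition terms have bounded $L^2$ norm by Lemma A.5. Therefore

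$$b\sum_k|X_k|_\Lambda^2\le(\sqrt{\mathsf bB}+C_2)^2+o(1),$$

where $C_2$ depends only on $Q$.

The noise term is centered, and (3) gives $\mathbb E|(\tau_\Lambda\star\zeta)_k|_\Lambda^2\le\mathsf v+o(1)$. We drop the indicator of the good event before expanding the square:

$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_{\rm good}\,b\sum_k|E_k|_\Lambda^2\Big]
&\le b\sum_k\mathbb E|X_k-(\tau_\Lambda\star\zeta)_k|_\Lambda^2+o(1)\\
&\le(\sqrt{\mathsf bB}+C_2)^2+\mathsf vB+o(1).
\end{aligned}
$$

There are at most $n/B+1$ epochs, and $n\to\infty$. Summing over them gives

$$\mathcal H\le\frac{\gamma\delta^2}2\Big[\big(\sqrt{\mathsf b}+C_2/\sqrt B\big)^2+\mathsf v+o(1)\Big].$$

For $\Gamma_*$, Lemma A.5 and (1) prove part 1 once $B$ is large enough. For $\Gamma_0$, the algorithm does not depend on $B$. Letting $B\to\infty$ in the analysis gives the factor $5.08/5=1.016$, which proves part 2. ∎
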